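\documentclass[11pt]{article}
\usepackage[paper=letterpaper,centering,margin=0.9in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Rg}{\mathcal{R}\!g}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Self-Financing Perturbations: Model Selection at Polylogarithmic Cost
in Contextual Pricing with Strongly Concave Revenue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller prices $m$ products for $T$ periods using an ordered list of contextual features, without knowing how many of them matter. We assume that expected revenue is smooth and strongly concave in price, with known curvature bounds and no gain from crossing the boundary of the price set. Contexts and revenue curves are otherwise arbitrary, but fixed in advance. We give a perturbed pricing policy whose regret against the best linear pricing rule in the first $D$ features is $\widetilde O(m\sqrt{DT})$, for all $D$ simultaneously. Up to logarithms, the dependence on $D$ and $T$ is optimal even when $D$ is known and demand is stationary. As a consequence, the policy attains the minimax regret exponent for H\"older-smooth optimal prices without knowing their smoothness. We also prove that the simultaneous guarantee is impossible if demand may react to past prices and sales.
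\end{abstract}

\section{Introduction}\label{sec:intro}

\citet{WZ} studied a simple way to learn prices: fit a standard regression, compute the price that it recommends, and add independent noise. For a generalized linear demand model of fixed dimension with i.i.d.\ contexts, they found that noise of size $t^{-1/4}$ gives regret $O(\sqrt T\log T)$. They asked what happens when there are many contextual variables, and when the environment is adversarial.

With many variables, the right amount of noise appears to depend on something that the seller does not know. A pricing rule with $D$ parameters is best learned with perturbations of size $(D/T)^{1/4}$, which give regret $\sqrt{DT}$. A seller who perturbs at this level loses $\sqrt{DT}$ even if a single price would have served every customer. A seller who stays at $T^{-1/4}$ and then fits $D$ parameters loses $D\sqrt T$. It seems that one has to choose the model before collecting the data.

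This is the problem of model selection under bandit feedback. For general contextual bandits and for linear bandits the dilemma is known to be real: no policy has the optimal regret for a small and a large model at once \citep{MZ,ZN}. For the same reason, one cannot in general adapt to unknown smoothness \citep{GMW}.

We show that the dilemma disappears in pricing with smooth, strongly concave revenue. Up to logarithms, perturbations of size $T^{-1/4}$ are the right starting point for every dimension. Any further experimentation that is needed can be paid for out of the revenue that earlier experiments have earned. This requires no demand model and no distributional assumption on the contexts.

\subsection{Overview}
The formal model is in Section~\ref{sec:setup} and the theorems are in Section~\ref{sec:result}. In this summary we take one product and ignore constants and logarithms.

\smallskip
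\noindent\textbf{Model.}
In period $t$ the seller sees features $c_t=(c_{t,1},c_{t,2},\dots)$, posts a price $p_t$, and receives revenue $y_t$ with mean $r_t(p_t)$. The curves $r_t$ are unknown and may change in every period. The sequence of features and curves does not react to the seller.

\smallskip
\noindent\textbf{Pricing.}
The seller posts $p_t=b_t+\alpha u_t$, where $u_t$ is a random sign. The quantity $b_t+u_ty_t/\alpha$ is a noisy gradient step from $b_t$. It is regressed on the first $1,4,16,\dots$ features. The next base price $b_{t+1}$ averages these regressions, giving dimension $D$ a weight proportional to $D^{-1/2}$. Initially $\alpha=T^{-1/4}$. When the average has provably outperformed every rule in the smallest model by a multiple of $T\alpha^2$, that model is dropped and $\alpha^2$ is doubled.

The reason for the weights is as follows. A regression of dimension $D$ produces price errors whose squares sum to $D/\alpha^2$. Suppose that its model offers an extra revenue $G$. With weight $w$, it contributes about
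\[
wG-w^2D/\alpha^2 .
\]
For $w=D^{-1/2}$ and $\alpha=T^{-1/4}$, this is $\sqrt T\,(G/\sqrt{DT}-1)$. So a useless model costs only $\sqrt T$, whatever its dimension. A model with $G\gg\sqrt{DT}$ earns enough to finance the next doubling. These are exactly the models that the seller cannot afford to ignore.

\smallskip
\noindent\textbf{Results.}
Theorem~\ref{thm:main} shows that, with high probability, the regret against every feasible linear rule in the first $D$ features is $\widetilde O(\sqrt{DT})$, for every $D$. If the optimal price is a $\beta$-H\"older function of $n$ variables, Corollary~\ref{cor:smooth} gives regret
\[
\widetilde O\big(T^{(2\beta+n)/(4\beta+n)}\big)
\]
for every $\beta>0$, with one policy. Both rates are optimal even when $D$ or $\beta$ is known.

\subsection{Contributions}
The main contribution is the simultaneous bound. To our knowledge, it was not previously available in contextual pricing even for stationary linear demand and i.i.d.\ contexts. The rates offered by model selection methods for contextual bandits, without diversity conditions, are $D\sqrt T$ and $D^{1/3}T^{2/3}$.

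The main mathematical step is Proposition~\ref{prop:weighted}. Averaging the usual regret bounds of online regressions, with weights $w_j$ and dimensions $D_j$, charges $\sum_jw_jD_j$ for the noise. We charge only $(\sum_jw_j\sqrt{D_j})^2$. The obstacle is that noise feeds back through the prices into later observations. Proposition~\ref{prop:stable} handles this by comparing the whole closed loop with a non-random path.

That step needs demand to be fixed in advance, and so does the result. By Theorem~\ref{thm:lower}(b), if demand may react to past prices and sales, then regret $\sqrt T$ in the smallest model forces regret of order $\min\{T,D\sqrt T\}$ in dimension $D$.

\section{Related Work}\label{sec:review}

\paragraph{Pricing with Unknown Demand.}
Square-root lower bounds are due to \citet{KL}, \citet{BR} and \citet{KZ}. Random price perturbations were proposed by \citet{LB}, and \citet{WZ} analyzed them with contexts. \citet{BZ} showed that a misspecified linear model can still lead to the optimal price. \citet{NSW} used random price shocks to compete with the best linear demand model when the effect of the features is misspecified.

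\paragraph{Feature-based Pricing.}
\citet{BK} let price sensitivity depend on the features. For a correctly specified model of known dimension $D$, \citet{XW} obtained regret $O(\sqrt{DT\log T})$ by perturbing prices, with adversarial contexts, and proved a $\sqrt{DT}$ lower bound. \citet{CDFW} obtained a dimension-free rate over long horizons for a linear demand model, under conditions on the context distribution. \citet{CG} found the rate $T^{(2+n)/(4+n)}$ for Lipschitz demand, which is our exponent at $\beta=1$. Recent work on changing demand includes the change-point method of \citet{JZ} and the one-point gradient method of \citet{YXHH}.

\paragraph{Model Selection in Bandits.}
The corralling method of \citet{ALNS} leads to bounds of the form $D\sqrt T$. \citet{FKL} obtained $D^{1/3}T^{2/3}$ for nested linear contextual bandits. Their work is closest to ours in spirit. It uses the fact that detecting the value of a large model takes fewer samples than fitting it, a familiar phenomenon in nonparametric testing \citep{IS}. The same square-root gap lies behind our weights. Detection alone does not suffice for us, since an adversary can withdraw an opportunity after it has been detected. Risking only past winnings is reminiscent of coin betting \citep{OP}.

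Optimal selection is possible under diversity conditions on the contexts \citep{CMB}, and impossible in general \citep{MZ,ZN}. \citet{GMW} and \citet{YJ} proved that adaptation to smoothness is impossible in general, and recovered it under self-similarity. The former paper has finitely many actions. The latter concerns smoothness in the price, whereas we treat smoothness in the context.

\paragraph{Online Regression and Bandit Optimization.}
We use the gradient estimator of \citet{FKM}. Its $\widetilde O(\sqrt T)$ regret for smooth, strongly convex losses was shown by \citet{ADX}. Our regressions are the forecaster of \citet{V} and \citet{AW}. Sharing one gradient among many learners through a quadratic surrogate follows \citet{EK}.

\section{Problem Formulation}\label{sec:setup}

\subsection{Model and assumptions}
\emph{Revenue Optimization.}
Let $\cP\subset\R^m$ be compact and convex, and let $\Pi$ be the Euclidean projection onto $\cP$. To leave room for perturbations, prices may be posted anywhere in
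\[
\cP^+=\{p:\operatorname{dist}(p,\cP)\le\rho\},\qquad \rho>0 .
\]
We choose units so that $\cP^+$ lies in the unit ball. We write $|\cdot|$ for the Euclidean or Frobenius norm.

Period $t$ has a feature list $c_t\in[-1,1]^{\mathbb N}$ and an expected revenue function $r_t:\cP^+\to[0,1]$. A finite list is padded with zeros. We make three assumptions.
\begin{itemize}
\item[A1.] Each $r_t$ is twice continuously differentiable, and $\mu I\preceq-\nabla^2r_t\preceq LI$ for known $0<\mu\le L$.
\item[A2.] For all $t$ and all $x\in\R^m$, we have $\nabla r_t(\Pi x)^\top(x-\Pi x)\le0$.
\item[A3.] The sequence $(c_t,r_t)_{t\le T}$ is fixed before selling starts.
\end{itemize}
For one product, A2 says that $r_t'$ vanishes somewhere in $\cP$. For a box, it says that revenue does not increase when a price is pushed beyond its floor or ceiling. Let $p_t^\star$ maximize $r_t$ over $\cP$. Taking $x=p_t^\star+\nabla r_t(p_t^\star)$ in A2 shows that $\nabla r_t(p_t^\star)=0$. Hence $|\nabla r_t|\le2L$ on $\cP^+$. Exogenous random sequences, such as i.i.d.\ contexts, are covered by conditioning on them.

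\medskip
\noindent\emph{Learning Model.}
The seller observes $c_t$, posts $p_t\in\cP^+$, and observes only the realized revenue $y_t\in[0,1]$. Conditionally on the past and on the seller's randomization in period $t$, the mean of $y_t$ is $r_t(p_t)$. We let $\cF_t$ denote the history up to the end of period $t$.

\medskip
\noindent\emph{Time and Regret.}
The horizon $T\ge3$ is known. A matrix $\theta\in\R^{D\times m}$ defines a pricing rule $\theta^\top c_t$ that uses the first $D$ features. We add zero rows to $\theta$ whenever needed. The feasible rules of dimension $D$ are
\[
\Theta_D=\{\theta\in\R^{D\times m}:\ |\theta|\le T,\ \ \theta^\top c_t\in\cP^+\text{ for all }t\le T\},
\]
and the regret against such a rule is
\[
\Rg(t,\theta)=\sum_{i=1}^t\big(r_i(\theta^\top c_i)-r_i(p_i)\big).
\]

\subsection{Self-Financing Perturbed Pricing}
Set
\[
\gamma=8/\mu,\qquad \lambda=T^{-2},\qquad \Lambda=\log T,\qquad J=\lceil\log_4T\rceil .
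\]
Let $\phi_t^j$ be the vector of the first $4^j$ features in period $t$. The policy runs in phases $k=0,1,\dots$. Phase $k$ has budget $W_k$, perturbation size $\alpha_k$ and weights $w_j$, given by
\begin{equation}\label{eq:params}
W_k=m\,2^k\sqrt T\,\Lambda^{3/2},\qquad
\alpha_k=\sqrt{W_k/T},\qquad
w_j=\frac{2^{-j}}{\sum_{l=k}^J2^{-l}}\quad(k\le j\le J).
\end{equation}
Call phase $k$ \emph{regular} if $\alpha_k\le\rho$. In that case $2^k\le\sqrt T$, so $k\le J$. If a phase that is not regular is reached, the seller posts arbitrary prices until time $T$. The policy has one parameter, $K>0$.

\medskip
\noindent\fbox{\begin{minipage}{0.96\textwidth}
\textbf{Algorithm 1: Self-Financing Perturbed Pricing.}
Phase $0$ starts in period $1$. In period $t$ of a regular phase $k$ that started in period $s$, do the following.

\smallskip
\underline{\textbf{Context}}: Observe $c_t$. For $j=k,\dots,J$ compute
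\[
V_t^j=\lambda I+\sum_{i=s}^t\phi_i^j\phi_i^{j\top},\qquad
q_t^j=\sum_{i=s}^{t-1}\big(\phi_t^{j\top}(V_t^j)^{-1}\phi_i^j\big)\,\hat z_i .
\]
\underline{\textbf{Price}}: Draw $u_t$ independently and uniformly from the unit sphere of $\R^m$. Set
\[
x_t=\sum_{j=k}^Jw_jq_t^j,\qquad b_t=\Pi x_t,\qquad p_t=b_t+\alpha_ku_t .
\]
\underline{\textbf{Response}}: Observe $y_t$ and record the target $\hat z_t=b_t+(\gamma m/\alpha_k)\,y_tu_t$.

\smallskip
\underline{\textbf{Reinvest}}: Compute
\[
H_t=\max_{\theta\in\R^{4^k\times m}}\Big\{\sum_{i=s}^t\Big[2(\hat z_i-b_i)^\top(\theta^\top c_i-b_i)-3|\theta^\top c_i-b_i|^2\Big]-2\lambda|\theta|^2\Big\}.
\]
If $H_t\le-KW_k$, start phase $k+1$ in period $t+1$.
\end{minipage}}
\medskip

The statistic $H_t$ measures regret against the smallest model in use. A large negative value certifies a profit. Apart from the projection, every computation is a ridge regression.

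\section{Main Result}\label{sec:result}
The three results below are proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
There are constants $K$ and $C_0$, depending only on $\mu$, $L$ and $\rho$, with the following property. Under A1--A3, with probability at least $1-1/T$, Algorithm~1 satisfies
\[
\Rg(t,\theta)\le C_0\,m\sqrt{DT}\,(\log T)^{3/2}\log(2D)
\]
simultaneously for all $D\ge1$, all $\theta\in\Theta_D$ and all $t\le T$.
\end{theorem}

No model has to contain the optimal prices. We can therefore trade approximation error against dimension after the fact. Suppose that the raw context is $\xi_t\in[-1,1]^n$. As features, take the products of Chebyshev polynomials in its coordinates, ordered by their largest degree.

\begin{corollary}\label{cor:smooth}
Assume A1--A3, and suppose that $p_t^\star=\pi^\star(\xi_t)$ for a function $\pi^\star$ on $[-1,1]^n$ whose $\beta$-H\"older norm is at most $B$. Here $\beta>0$ and $B$ are unknown. With probability at least $1-1/T$, Algorithm~1 with these features satisfies
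\[
\sum_{t=1}^T\big(r_t(p_t^\star)-r_t(p_t)\big)=O\Big(T^{\frac{2\beta+n}{4\beta+n}}(\log T)^{5/2}\Big).
\]
The implied constant depends only on $\mu,L,\rho,m,n,\beta$ and $B$. In the single-product setting of Theorem~\ref{thm:lower}, for large enough $B$, every policy has worst-case expected regret $\Omega(T^{(2\beta+n)/(4\beta+n)})$ over this class, even if it knows $\beta$ and $B$.
\end{corollary}

Only the optimal price has to be smooth in the context. The level of demand can be irregular. Taking $t/T$ as one coordinate of $\xi_t$ also covers optimal prices that drift with unknown smoothness.

The next theorem gives two lower bounds. Part (a) is of a standard type, and we prove it so that it applies to our exact model. Part (b) shows that A3 cannot be dropped.

\begin{theorem}\label{thm:lower}
Let $m=1$, $\cP=[3/8,5/8]$, $\rho=1/8$, $\mu=7/4$ and $L=9/4$. Let $D$ divide $T$. There is a context sequence for which every policy satisfies the following, with an absolute constant $c_0>0$.
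\begin{itemize}
\item[(a)] There is an instance satisfying A1--A3, in which $r_t$ depends only on $c_t$ and some $\theta\in\Theta_D$ gives the optimal prices, such that $\E\,\Rg(T,\theta)\ge c_0\sqrt{DT}$.
\item[(b)] Let $R_0$ be the policy's expected regret against the price $1/2$ when every customer buys with probability $1-p$. There is an adversary that chooses $r_t$ satisfying A1--A2 as a function of past prices and sales, and there is $\theta\in\Theta_D$, such that
\[
\E\,\Rg(T,\theta)\ge c_0\min\{T,\;DT/R_0\}.
\]
\end{itemize}
\end{theorem}

\subsection{Additional Notation}
A \emph{segment} is a set of periods $s,\dots,t$ that forms an initial part of a regular phase $k$. On a segment we write $W=W_k$ and $\alpha=\alpha_k$. Sums over $i$ run from $s$ to $t$, and sums over $j$ run from $k$ to $J$. The letter $C$ denotes constants that depend only on $\mu$, $L$ and $\rho$. In particular, they do not depend on $K$.

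For sequences $h=(h_i)$ and $h'=(h_i')$ in $\R^m$, let $\ip{h}{h'}=\sum_ih_i^\top h_i'$ and $\|h\|^2=\ip hh$. Matrices act on the time index. Define
\[
(A_j)_{ii'}=\phi_i^{j\top}(V_i^j)^{-1}\phi_{i'}^j\,\mathbf 1\{i'<i\},\qquad
\ell_i^j=\phi_i^{j\top}(V_i^j)^{-1}\phi_i^j\in[0,1],
\]
and put $A=\sum_jw_jA_j$ and $\ell_i=\sum_jw_j\ell_i^j$. Thus $x=A\hat z$. We write $\pi_\theta$ for the sequence $(\theta^\top c_i)$.

For $b\in\cP$, let $g_i(b)$ be the average of $\nabla r_i$ over the ball of radius $\alpha$ around $b$. Then
\begin{equation}\label{eq:bias}
|g_i(b)-\nabla r_i(b)|\le L\alpha .
\end{equation}
By the divergence theorem, $g_i(b)=(m/\alpha)\,\E[r_i(b+\alpha u)u]$ for $u$ uniform on the sphere. Therefore
\[
\hat z_i=z_i+\eps_i,\qquad z_i=b_i+\gamma g_i(b_i),\qquad \E[\eps_i\mid\cF_{i-1}]=0,\qquad |z_i|\le C .
\]
Finally, for $a>0$ define the surrogate regret
\[
S_a(\theta)=2\ip{z-b}{\pi_\theta-b}-a\|\pi_\theta-b\|^2 .
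\]
It decreases in $a$, and $S_1(\theta)=\|z-b\|^2-\|z-\pi_\theta\|^2$.

\subsection{Key Additional Results}
The following results assume A1--A3 and are proved in Appendix~\ref{app:add}. In the first lemma, parts (a) and (b) are the bound of \citet{V} and \citet{AW}. Part (c) extracts further information from the slack in that bound.

\begin{lemma}\label{lem:ridge}
For any sequence $h$ and any $\theta\in\R^{4^j\times m}$, let
\[
Q_j(h,\theta)=\|h-\pi_\theta\|^2+\lambda|\theta|^2+\sum_i\ell_i^j|h_i|^2-\|h-A_jh\|^2 .
\]
Then:
\begin{itemize}
\item[(a)] $Q_j(h,\theta)\ge0$.
\item[(b)] $\sum_i\ell_i^j\le4^{j+1}\Lambda$, and consequently $\sum_i\ell_i\le16W$.
\item[(c)] $\|A_j^\top(h-A_jh)\|^2\le6Q_j(h,\theta)+3\|A_jh-\pi_\theta\|^2+3\sum_i\ell_i^j|h_i|^2$.
\end{itemize}
\end{lemma}

Taking $\theta=0$ in (a) gives
\begin{equation}\label{eq:passive}
\|A_jh\|^2\le2\ip h{A_jh}+\sum_i\ell_i^j|h_i|^2,\qquad
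\|I-A_j\|_{op}\le\sqrt2,\qquad \|A_j\|_{op}\le3 .
\end{equation}
By convexity, $A$ obeys the same two operator norm bounds.

The sequence $z$ depends on past noise through the prices. The next result limits this dependence.

\begin{proposition}\label{prop:stable}
For each triple $(k,s,t)$ there is a non-random sequence $z^\circ$ such that, whenever $s,\dots,t$ is a segment of phase $k$,
\[
\|z-z^\circ\|\le C\big(\|A\eps\|+\|x-b\|+\sqrt W\big).
\]
\end{proposition}

All the probabilistic estimates are collected in one lemma.

\begin{lemma}\label{lem:noise}
With probability at least $1-1/T$, the following hold on every segment.
\begin{itemize}
\item[(a)] $\|A\eps\|^2\le CW$.
\item[(b)] $|\ip{z^\circ-Az^\circ}{A\eps}|\le C\sqrt W\,\|A^\top(z^\circ-Az^\circ)\|$.
\item[(c)] $2|\ip\eps{\pi_\theta-b}|\le\|\pi_\theta-b\|^2+\lambda|\theta|^2+CW$ for all $\theta\in\R^{4^k\times m}$.
\item[(d)] $\sum_i\big(r_i(b_i)-r_i(p_i)\big)\le CW$.
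\end{itemize}
\end{lemma}

The central estimate follows. It bounds a weighted average of the regrets against all the models by the budget of the smallest one.

\begin{proposition}\label{prop:weighted}
On the event of Lemma~\ref{lem:noise}, on every segment and for every choice of $\theta_j\in\R^{4^j\times m}$, $j=k,\dots,J$,
\[
\sum_jw_j\big(S_2(\theta_j)-\lambda|\theta_j|^2\big)\le CW .
\]
\end{proposition}

\section{Discussion, Conclusions and Future Directions}
Under A1--A3, a seller does not have to decide in advance how finely to segment the market. Starting from the perturbation size advocated by \citet{WZ}, up to logarithms and a factor depending on $m$, one policy competes with every model in a nested family. The price of not knowing the model is at most polylogarithmic.

The result has limits. It uses strong concavity on the whole price set, with known constants. It compares with initial parts of the feature list, and not with arbitrary sparse subsets. It does not recover the faster rates available in special demand models, such as that of \citet{CDFW}. Our lower bounds are for one product, and we have not optimized the constants or the logarithms. The regressions also need memory quadratic in the number of features used, which is at most $4T$.

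Two questions seem natural. One is to find the exact cost of adaptation. The other is to identify the forms of reactive demand, such as competitors who see prices but not sales, under which the simultaneous guarantee survives.

\begin{thebibliography}{99}\small

\bibitem[Agarwal et~al.(2010)]{ADX}
A.~Agarwal, O.~Dekel, and L.~Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. In \emph{COLT}, 2010.

\bibitem[Agarwal et~al.(2017)]{ALNS}
A.~Agarwal, H.~Luo, B.~Neyshabur, and R.~E. Schapire. Corralling a band of bandit algorithms. In \emph{COLT}, 2017.

\bibitem[Azoury and Warmuth(2001)]{AW}
K.~S. Azoury and M.~K. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. \emph{Machine Learning}, 43, 2001.

\bibitem[Ban and Keskin(2021)]{BK}
G.-Y. Ban and N.~B. Keskin. Personalized dynamic pricing with machine learning: High-dimensional features and heterogeneous elasticity. \emph{Management Science}, 67, 2021.

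\bibitem[Besbes and Zeevi(2015)]{BZ}
O.~Besbes and A.~Zeevi. On the (surprising) sufficiency of linear models for dynamic pricing with demand learning. \emph{Management Science}, 61, 2015.

\bibitem[Broder and Rusmevichientong(2012)]{BR}
J.~Broder and P.~Rusmevichientong. Dynamic pricing under a general parametric choice model. \emph{Operations Research}, 60, 2012.

\bibitem[Chai et~al.(2024)]{CDFW}
J.~Chai, Y.~Duan, J.~Fan, and K.~Wang. Localized exploration in contextual dynamic pricing achieves dimension-free regret. arXiv:2412.19252, 2024.

\bibitem[Chatterji et~al.(2020)]{CMB}
N.~Chatterji, V.~Muthukumar, and P.~Bartlett. OSOM: A simultaneously optimal algorithm for multi-armed and linear contextual bandits. In \emph{AISTATS}, 2020.

\bibitem[Chen and Gallego(2021)]{CG}
N.~Chen and G.~Gallego. Nonparametric pricing analytics with customer covariates. \emph{Operations Research}, 69, 2021.

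\bibitem[Flaxman et~al.(2005)]{FKM}
A.~D. Flaxman, A.~T. Kalai, and H.~B. McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. In \emph{SODA}, 2005.

\bibitem[Foster et~al.(2019)]{FKL}
D.~J. Foster, A.~Krishnamurthy, and H.~Luo. Model selection for contextual bandits. In \emph{NeurIPS}, 2019.

\bibitem[Gur et~al.(2022)]{GMW}
Y.~Gur, A.~Momeni, and S.~Wager. Smoothness-adaptive contextual bandits. \emph{Operations Research}, 70, 2022.

\bibitem[Ingster and Suslina(2003)]{IS}
Yu.~I. Ingster and I.~A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.

\bibitem[Jiang and Zhao(2026)]{JZ}
F.~Jiang and Z.~Zhao. On non-stationary dynamic pricing: Adaptivity and optimality. arXiv:2607.24115, 2026.

\bibitem[Keskin and Zeevi(2014)]{KZ}
N.~B. Keskin and A.~Zeevi. Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. \emph{Operations Research}, 62, 2014.

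\bibitem[Kleinberg and Leighton(2003)]{KL}
R.~Kleinberg and T.~Leighton. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. In \emph{FOCS}, 2003.

\bibitem[Lobo and Boyd(2003)]{LB}
M.~S. Lobo and S.~Boyd. Pricing and learning with uncertain demand. In \emph{INFORMS Revenue Management Conference}, 2003.

\bibitem[Marinov and Zimmert(2021)]{MZ}
T.~V. Marinov and J.~Zimmert. The Pareto frontier of model selection for general contextual bandits. In \emph{NeurIPS}, 2021.

\bibitem[Nambiar et~al.(2019)]{NSW}
M.~Nambiar, D.~Simchi-Levi, and H.~Wang. Dynamic learning and pricing with model misspecification. \emph{Management Science}, 65, 2019.

\bibitem[Orabona and P\'al(2016)]{OP}
F.~Orabona and D.~P\'al. Coin betting and parameter-free online learning. In \emph{NeurIPS}, 2016.

\bibitem[Timan(1963)]{Ti}
A.~F. Timan. \emph{Theory of Approximation of Functions of a Real Variable}. Pergamon, 1963.

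\bibitem[van Erven and Koolen(2016)]{EK}
T.~van Erven and W.~M. Koolen. MetaGrad: Multiple learning rates in online learning. In \emph{NeurIPS}, 2016.

\bibitem[Vovk(2001)]{V}
V.~Vovk. Competitive on-line statistics. \emph{International Statistical Review}, 69, 2001.

\bibitem[Walton and Zhang(2020)]{WZ}
N.~Walton and Y.~Zhang. Perturbed pricing. arXiv:2010.12300, 2020.

\bibitem[Xu and Wang(2024)]{XW}
J.~Xu and Y.-X. Wang. Pricing with contextual elasticity and heteroscedastic valuation. In \emph{ICML}, 2024.

\bibitem[Yang et~al.(2026)]{YXHH}
X.~Yang, F.~Xu, J.-Q. Hu, and J.~Hu. Nonparametric learning and earning with one-point feedback under nonstationarity. arXiv:2605.21263, 2026.

\bibitem[Ye and Jiang(2024)]{YJ}
Z.~Ye and H.~Jiang. Smoothness-adaptive dynamic pricing with nonparametric demand learning. In \emph{AISTATS}, 2024.

\bibitem[Zhu and Nowak(2022)]{ZN}
Y.~Zhu and R.~Nowak. Pareto optimal model selection in linear bandits. In \emph{AISTATS}, 2022.

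\end{thebibliography}

\appendix

\section{Proofs of Main Results}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
We work on the event of Lemma~\ref{lem:noise}. We first relate the surrogate to the true regret and to the statistic $H_t$.

For $\pi\in\cP^+$, strong concavity and \eqref{eq:bias} give
\[
r_i(\pi)-r_i(b_i)\le g_i(b_i)^\top(\pi-b_i)-\frac\mu4|\pi-b_i|^2+\frac{L^2\alpha^2}{\mu}.
\]
Recall that $\gamma g_i(b_i)=z_i-b_i$, $\gamma\mu=8$ and $T\alpha^2=W$. Together with Lemma~\ref{lem:noise}(d), this shows that every feasible rule satisfies, on every segment,
\begin{equation}\label{eq:surr}
\sum_i\big(r_i(\theta^\top c_i)-r_i(p_i)\big)\le\frac{S_4(\theta)}{2\gamma}+CW .
\end{equation}
The expression maximized in $H_t$ is $\hat S(\theta)=S_3(\theta)+2\ip\eps{\pi_\theta-b}-2\lambda|\theta|^2$. By Lemma~\ref{lem:noise}(c), every $\theta\in\R^{4^k\times m}$ satisfies
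\begin{equation}\label{eq:sandwich}
S_4(\theta)-3\lambda|\theta|^2-CW\le\hat S(\theta)\le S_2(\theta)-\lambda|\theta|^2+CW .
\end{equation}

Regret is at most $T$, so we may assume $D\le T$. Fix $\theta\in\Theta_D$, and note that $\lambda|\theta|^2\le1$. Let $j_*\le J$ be the least integer with $4^{j_*}\ge D$. Truncate the run at the time at which regret is evaluated, and let $R^{(k)}$ be the regret against $\theta$ during phase $k$. We prove three bounds.

\smallskip
\emph{(i) If $k\ge j_*$, then $R^{(k)}\le C_1W_k$, where $C_1$ does not depend on $K$.}
For a regular phase, take every $\theta_j$ equal to $\theta$ in Proposition~\ref{prop:weighted}. This gives $S_4(\theta)\le S_2(\theta)\le CW_k$, and \eqref{eq:surr} applies. For a phase that is not regular, $R^{(k)}\le T\le W_k/\rho^2$.

\smallskip
\emph{(ii) If $k\ge j_*$ and phase $k$ is followed by another phase, then $R^{(k)}\le-2C_1W_k$.}
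In the last period of the phase, $\hat S(\theta)\le H_t\le-KW_k$. By \eqref{eq:sandwich} and \eqref{eq:surr},
\[
R^{(k)}\le\Big(C-\frac K{2\gamma}\Big)W_k .
\]
We fix $K$ large enough that the right side is at most $-2C_1W_k$.

\smallskip
\emph{(iii) If $k<j_*$, then $R^{(k)}\le C(K+1)W_{j_*}$.}
This is immediate if the phase is not regular or has only one period. Otherwise, consider the segment that omits its last period. On this segment $H_t>-KW_k$. By \eqref{eq:sandwich}, the maximizer $\hat\theta$ of $\hat S$ satisfies
\[
S_2(\hat\theta)-\lambda|\hat\theta|^2\ge-(K+C)W_k .
\]
Apply Proposition~\ref{prop:weighted} with $\theta_{j_*}=\theta$, and with $\theta_j=\hat\theta$ for every other $j$. This choice is allowed because the models are nested. We obtain
\[
w_{j_*}\big(S_2(\theta)-1\big)\le(K+C)W_k .
\]
Since $w_{j_*}\ge2^{k-j_*-1}$, we have $W_k/w_{j_*}\le2W_{j_*}$. Now use \eqref{eq:surr}, and add at most $1$ for the omitted period.

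\smallskip
It remains to sum over the phases. Let $k_*$ be the last one. If $k_*>j_*$, then (i) and (ii) give
\[
\sum_{k\ge j_*}R^{(k)}\le C_1W_{k_*}-2C_1W_{k_*-1}=0 .
\]
If $k_*\le j_*$, this sum is at most $C_1W_{j_*}$. At most $j_*$ phases fall under (iii). The total regret is therefore at most $C(K+1)(j_*+1)W_{j_*}$. The theorem follows from $2^{j_*}\le2\sqrt D$ and $j_*+1\le C\log(2D)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
There are $D$ customer types, which arrive cyclically. Let $i_t$ be the type in period $t$. The features are the constant $1$ followed by the indicators of types $2,\dots,D$. Every assignment of prices in $\cP^+=[1/4,3/4]$ to types is then a rule in $\Theta_D$.

Write $e=p-1/2$ and $e_t=p_t-1/2$. In period $t$ the customer buys one unit with probability $1-p+\eta_te$, where $|\eta_t|\le1/8$. This probability lies in $[7/32,25/32]$, and
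\begin{equation}\label{eq:hard}
r_t(p)=\frac14+\frac{\eta_te}2-(1-\eta_t)e^2 .
\end{equation}
The maximum is at $e_t^\star=\eta_t/(4(1-\eta_t))$, and A1--A2 hold.

Draw independent uniform signs $\omega_1,\dots,\omega_D$. Let $M_{i,t}$ be the conditional mean of $\omega_i$ given the prices and sales up to time $t$. We use
\[
\eta_t=\delta\,\omega_{i_t}\quad\text{in (a)},\qquad\qquad
\eta_t=\delta\,(\omega_{i_t}-M_{i_t,t-1})\quad\text{in (b)}.
\]
The second definition is recursive. In both cases the likelihood factorizes over the types, so only $M_{i_t}$ changes in period $t$.

Given the past and the price, the sale indicator has variance at least $1/6$. Its covariance with $\omega_{i_t}$ is $\delta e_t(1-M_{i_t,t-1}^2)$. For a binary observation, the mean squared change in a conditional mean equals the squared covariance divided by the variance. Here this is at most $6\delta^2e_t^2$. Each $M_{i,\cdot}$ is a martingale started at $0$, and each type appears $T/D$ times. Hence
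\begin{equation}\label{eq:post}
\frac1T\sum_t\E M_{i_t,t-1}^2\le\frac1D\sum_{i=1}^D\E M_{i,T}^2\le\frac{6\delta^2}D\,\E\sum_te_t^2 .
\end{equation}

\emph{(a)} Take $\delta^2=\sqrt{D/T}/64$, and let $R$ be the expected regret against the optimal prices, averaged over $\omega$. The regret in period $t$ is at least $\frac78(e_t-e_t^\star)^2$. Moreover, $e_t^\star$ has the sign of $\omega_{i_t}$, and $\delta/5\le|e_t^\star|\le\delta/3$. It follows that $\E\sum_te_t^2\le3R+T\delta^2$. It also follows that the conditional variance of $e_t^\star$ is at least $\delta^2(1-M_{i_t,t-1}^2)/25$. By \eqref{eq:post},
\[
R\ge\frac{T\delta^2}{30}\Big(1-\frac{6\delta^2(3R+T\delta^2)}D\Big).
\]
If $R\le T\delta^2$, the bracket is at least $1-24T\delta^4/D\ge1/2$. So in every case $R\ge T\delta^2/60$. Some $\omega$ attains at least this average.

\smallskip
\emph{(b)} Take $\delta^2=\min\{1/256,\;D/(12R_0)\}$, so that $|\eta_t|\le1/8$. The conditional mean of $\eta_t$, given the past and the price, is zero. After averaging over $\omega$, prices and sales therefore have exactly the law that they have under the demand curve $1-p$. In particular, $\E\sum_te_t^2=R_0$, and the seller's expected revenue is at most $T/4$.

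Consider the rule that charges $1/2+\delta\omega_i/16$ to type $i$. We have $\E[\eta_t\omega_{i_t}]=\delta(1-\E M_{i_t,t-1}^2)$. By \eqref{eq:hard} and \eqref{eq:post}, the expected revenue of this rule is at least
\[
\frac T4+\frac{T\delta^2}{32}\Big(1-\frac{6\delta^2R_0}D\Big)-\frac98\cdot\frac{T\delta^2}{256}\ \ge\ \frac T4+\frac{T\delta^2}{100}.
\]
So the expected regret is at least $T\delta^2/100$ for some $\omega$. For that $\omega$, the value $\eta_t$ is a function of past prices and sales.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:smooth}}
\begin{proof}
Jackson's theorem \citep[Chapter~5]{Ti} states that a function on $[-1,1]^n$ with $\beta$-H\"older norm at most $B$ is within uniform distance $O(BN^{-\beta})$ of a polynomial of degree at most $N$ in each variable. Apply it to each coordinate of $\pi^\star$, with $N=\lfloor T^{1/(4\beta+n)}\rfloor$.

The result is a rule $\theta$ in the first $D=(N+1)^n$ features. Orthogonality of the Chebyshev polynomials gives $|\theta|=O(1)$. For large $T$ the approximation error is below $\rho$, so $\theta\in\Theta_D$. Since $\nabla r_t(p_t^\star)=0$, this rule loses $O(TN^{-2\beta})$ against the optimal prices. Adding the bound of Theorem~\ref{thm:main} proves the first claim.

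For the lower bound, identify $D=N^n$ customer types with the points of a grid of spacing $1/N$. Use the instance of Theorem~\ref{thm:lower}(a) for the horizon $D\lfloor T/D\rfloor\ge T/2$. The remaining periods add nonnegative regret. The optimal prices differ from $1/2$ by $O((D/T)^{1/4})=O(N^{-\beta})$. They are therefore interpolated by $1/2$ plus disjoint smooth bumps of width $1/N$, and this function has a $\beta$-H\"older norm bounded independently of $T$. The regret is $\Omega(\sqrt{DT})=\Omega(T^{(2\beta+n)/(4\beta+n)})$.
\end{proof}

\section{Proofs of Additional Results}\label{app:add}

\subsection{Proof of Lemma~\ref{lem:ridge}}
\begin{proof}
We drop the superscript $j$ from $\phi$ and $V$, and set $V_{s-1}=\lambda I$.

\emph{(a)} It is enough to treat one coordinate, so let $h$ be real-valued. Put
\[
F_i=\sum_{i'\le i}\phi_{i'}h_{i'},\qquad
U_i=F_i^\top V_i^{-1}F_i=\max_a\{2a^\top F_i-a^\top V_ia\},\qquad q=A_jh .
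\]
Since $q_i=\phi_i^\top V_i^{-1}F_{i-1}$, expanding gives
\[
U_i=F_{i-1}^\top V_i^{-1}F_{i-1}+2h_iq_i+\ell_i^jh_i^2 .
\]
Choosing $a=V_i^{-1}F_{i-1}$ in the maximum for $U_{i-1}$ gives $U_{i-1}\ge F_{i-1}^\top V_i^{-1}F_{i-1}+q_i^2$. Hence $U_i-U_{i-1}\le2h_iq_i-q_i^2+\ell_i^jh_i^2$. Sum over $i$, and choose $a=\theta$ in the maximum for $U_t$. This yields
\[
2\ip h{\pi_\theta}-\|\pi_\theta\|^2-\lambda|\theta|^2\le U_t\le2\ip hq-\|q\|^2+\sum_i\ell_i^jh_i^2,
\]
which is (a).

\smallskip
\emph{(b)} We have $\ell_i^j=1-\det V_{i-1}/\det V_i\le\log(\det V_i/\det V_{i-1})$. The average eigenvalue of $V_t$ is at most $\lambda+T$. So $\sum_i\ell_i^j\le4^j\log(1+T^3)\le4^{j+1}\Lambda$. Since $w_j\le2^{k-j}$ and $2^J\le2\sqrt T$,
\[
\sum_i\ell_i\le4\Lambda\,2^k\sum_j2^j\le16\Lambda\,2^k\sqrt T\le16W .
\]

\emph{(c)} The function $h\mapsto Q_j(h,\theta)$ is a nonnegative quadratic polynomial. Its part of degree two is at most $2\|h\|^2$. Half of its gradient at $h$ is
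\[
f=(A_jh-\pi_\theta)+(\ell_i^jh_i)_i+A_j^\top(h-A_jh).
\]
Therefore
\[
0\le Q_j(h-f/2,\theta)\le Q_j(h,\theta)-\|f\|^2+\tfrac12\|f\|^2 ,
\]
so $\|f\|^2\le2Q_j(h,\theta)$. Solve the formula for $f$ for its last term, and use $(\ell_i^j)^2\le\ell_i^j$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:stable}}
We construct a noiseless version of the closed loop. It includes a penalty outside $\cP$ and an implicit step, both of which appear only in the analysis.

\begin{proof}
Let $\Gamma=\gamma^2L^2\ge64$. For $v\in\R^m$ define
\[
Z_i(v)=\Pi v+\gamma g_i(\Pi v)-\Gamma(v-\Pi v).
\]
This map is $C$-Lipschitz. We claim that
\begin{equation}\label{eq:mono}
(Z_i(v)-Z_i(v'))^\top(v-v')\le-|v-v'|^2 .
\end{equation}
Put $a=\Pi v-\Pi v'$ and $a'=v-v'-a$. Projections onto convex sets satisfy $a^\top a'\ge0$. By A1, the change in $\Pi v+\gamma g_i(\Pi v)$ equals $Ga$, where $G$ is symmetric with eigenvalues in $[-\gamma L,-7]$. So the left side of \eqref{eq:mono} is at most
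\[
-7|a|^2+\gamma L|a||a'|-\Gamma|a'|^2\le-6|a|^2-\tfrac34\Gamma|a'|^2\le-|a+a'|^2 .
\]

Let $A'=A+\frac12\operatorname{diag}(\ell_i)$. Averaging the first inequality of \eqref{eq:passive} over $j$ shows that $\ip h{A'h}\ge0$ for every $h$. Define $x^\circ$ and $z^\circ$ by
\[
x^\circ=A'z^\circ,\qquad z_i^\circ=Z_i(x_i^\circ).
\]
These equations can be solved successively for $i=s,\dots,t$. Indeed, $A$ is strictly lower triangular, and $v\mapsto v-\frac12\ell_iZ_i(v)$ is Lipschitz and strongly monotone, hence a bijection of $\R^m$. By A3, the solution is non-random for each $(k,s,t)$.

The actual path satisfies
\[
x=A'z+\nu,\qquad z_i=Z_i(x_i)+\Gamma(x_i-b_i),\qquad\text{where}\quad \nu=A\eps-\tfrac12(\ell_iz_i)_i .
\]
Since $|z_i|\le C$, Lemma~\ref{lem:ridge}(b) gives $\|\nu\|\le\|A\eps\|+C\sqrt W$. Put $h=z-z^\circ$, so that $x-x^\circ=A'h+\nu$. Using $\ip h{A'h}\ge0$ on the left and \eqref{eq:mono} on the right,
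\[
-\|h\|\,\|\nu\|\le\ip h{x-x^\circ}\le-\|x-x^\circ\|^2+\Gamma\|x-b\|\,\|x-x^\circ\| .
\]
The Lipschitz property gives $\|h\|\le C(\|x-x^\circ\|+\|x-b\|)$. Substituting this and solving the quadratic inequality, we get $\|x-x^\circ\|\le C(\|x-b\|+\|\nu\|)$. The bound on $\|h\|$ follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:noise}}
\begin{proof}
Fix a triple $(k,s,t)$ with $k$ regular. The event that phase $k$ starts at $s$ and contains period $i$ belongs to $\cF_{i-1}$. In the martingales below, we multiply the $i$-th term by its indicator. This changes nothing when $s,\dots,t$ is a segment of phase $k$.

Let $\sigma=\gamma m/\alpha$. Then $|\hat z_i-b_i|\le\sigma$ and $|\eps_i|\le2\sigma$. By \eqref{eq:params},
\begin{equation}\label{eq:balance}
\sigma^2\,4^k\Lambda^3=\gamma^2W .
\end{equation}
Suppose that each $h_i$ is $\cF_{i-1}$-measurable. Then $h_i^\top\eps_i$ has conditional mean zero and lies in an interval of length $2\sigma|h_i|$. Hoeffding's lemma gives $\E\exp\{\ip h\eps/\sigma^2-\|h\|^2/(2\sigma^2)\}\le1$. Thus, with probability at least $1-T^{-6}$,
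\begin{equation}\label{eq:mart}
2\ip h\eps\le\|h\|^2+12\sigma^2\Lambda .
\end{equation}

\emph{(a)} Apply \eqref{eq:mart} to $h=A_j\eps/2$, which is predictable because $A_j$ is strictly lower triangular. With \eqref{eq:passive} and Lemma~\ref{lem:ridge}(b), this gives
\[
\|A_j\eps\|^2\le\tfrac12\|A_j\eps\|^2+24\sigma^2\Lambda+16\sigma^24^j\Lambda .
\]
So $\|A_j\eps\|\le9\sigma2^j\sqrt\Lambda$. Since $w_j\le2^{k-j}$ and $J+1\le C\Lambda$, \eqref{eq:balance} yields
\[
\|A\eps\|\le9(J+1)\,\sigma2^k\sqrt\Lambda\le C\sqrt W .
\]

\emph{(b)} Let $v^\circ=A^\top(z^\circ-Az^\circ)$, so that the inner product in question is $\ip{v^\circ}\eps$. The entry $v_i^\circ$ depends on contexts and revenue curves after period $i$. By A3 it is nevertheless non-random. If $v^\circ\ne0$, apply \eqref{eq:mart} to $h=\pm\sqrt W\,v^\circ/\|v^\circ\|$, and use $\sigma^2\Lambda\le CW$.

\smallskip
\emph{(c)} For each sign, apply Lemma~\ref{lem:ridge}(a) with $j=k$ to the sequence $b\pm\eps$, and put $q^\pm=A_k(b\pm\eps)$. Expanding the squares gives, for all $\theta$,
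\[
\pm2\ip\eps{\pi_\theta-b}\le\|\pi_\theta-b\|^2+\lambda|\theta|^2+\sum_i\ell_i^k|b_i\pm\eps_i|^2
+\Big[\pm2\ip\eps{q^\pm-b}-\|q^\pm-b\|^2\Big].
\]
The sum is at most $C(1+\sigma^2)4^k\Lambda\le CW$, by \eqref{eq:balance} and $2^k\le\sqrt T$. The bracket does not depend on $\theta$. It is at most $CW$ by \eqref{eq:mart} with $h=\pm(q^\pm-b)$.

\smallskip
\emph{(d)} By A1, $r_i(b_i)-r_i(p_i)\le-\alpha\nabla r_i(b_i)^\top u_i+L\alpha^2/2$. The first terms are martingale differences bounded by $2L\alpha$. By the Azuma--Hoeffding inequality, their sum is at most $C\alpha\sqrt{T\Lambda}\le CW$ with probability at least $1-T^{-6}$. The second terms sum to at most $LW/2$.

\smallskip
We have used at most $J+6$ events for each of at most $(J+1)T^2$ triples. Since $(J+1)(J+6)\le T^3$ for $T\ge3$, a union bound completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:weighted}}
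\begin{proof}
Write $\pi_j=\pi_{\theta_j}$. We keep track of four nonnegative quantities,
\[
Q=\sum_jw_jQ_j(z,\theta_j),\qquad
\Delta=\sum_jw_j\|A_jz-Az\|^2,\qquad
P=\sum_jw_j\|\pi_j-b\|^2,\qquad
X=\|x-b\|^2,
\]
and of their sum $E=Q+\Delta+P+X$.

\smallskip
\emph{Step 1: the projection.}
By A2 and \eqref{eq:bias}, $(z_i-b_i)^\top(x_i-b_i)\le\gamma L\alpha|x_i-b_i|$. Hence $2\ip{z-b}{x-b}\le X/2+CW$, and so
\begin{equation}\label{eq:s1}
\|z-b\|^2\le\|z-x\|^2-X/2+CW .
\end{equation}

\emph{Step 2: the regressions without noise.}
The weights sum to one, so
\[
\|z-Az\|^2=\sum_jw_j\|z-A_jz\|^2-\Delta .
\]
By Lemma~\ref{lem:ridge}(b), $\sum_i\ell_i|z_i|^2\le CW$. The definition of $Q_j$ therefore gives
\begin{equation}\label{eq:s2}
\|z-Az\|^2\le\sum_jw_j\big(\|z-\pi_j\|^2+\lambda|\theta_j|^2\big)-Q-\Delta+CW .
\end{equation}

\emph{Step 3: sensitivity to noise.}
Let
\[
v=A^\top(z-Az)=\sum_jw_j\big[A_j^\top(z-A_jz)+A_j^\top(A_jz-Az)\big].
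\]
Jensen's inequality, Lemma~\ref{lem:ridge}(c) and \eqref{eq:passive} give
\[
\|v\|^2\le C\Big(Q+\Delta+W+\sum_jw_j\|A_jz-\pi_j\|^2\Big).
\]
Since $x=Az+A\eps$, we can write
\[
A_jz-\pi_j=(A_jz-Az)-A\eps+(x-b)+(b-\pi_j).
\]
With Lemma~\ref{lem:noise}(a), we conclude that
\begin{equation}\label{eq:s3}
\|v\|^2\le C(E+W).
\end{equation}

\emph{Step 4: the noise.}
Let $h=z-z^\circ$. Proposition~\ref{prop:stable} and Lemma~\ref{lem:noise}(a) give $\|h\|^2\le C(E+W)$. By \eqref{eq:passive}, $\|A^\top(z^\circ-Az^\circ)\|\le\|v\|+C\|h\|$. Using Lemma~\ref{lem:noise}(a) and (b), and then \eqref{eq:s3},
\begin{align*}
|\ip{z-Az}{A\eps}|
&\le|\ip{z^\circ-Az^\circ}{A\eps}|+\|h-Ah\|\,\|A\eps\|\\
&\le C\sqrt W\,\big(\|v\|+\|h\|\big)\le C\sqrt{W(E+W)}\le E/4+CW .
\end{align*}
Since $z-x=(z-Az)-A\eps$, it follows that
\begin{equation}\label{eq:s4}
\|z-x\|^2\le\|z-Az\|^2+E/2+CW .
\end{equation}

Now combine \eqref{eq:s1}, \eqref{eq:s4} and \eqref{eq:s2}. The contributions of $Q$, $\Delta$ and $X$ to $E/2$ are absorbed by the negative terms. What remains is
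\[
\|z-b\|^2\le\sum_jw_j\big(\|z-\pi_j\|^2+\lambda|\theta_j|^2\big)+P/2+CW .
\]
Finally, $S_2(\theta_j)=\|z-b\|^2-\|z-\pi_j\|^2-\|\pi_j-b\|^2$. Averaging this identity with the weights $w_j$ and applying the last display proves the proposition.
\end{proof}

\end{document}
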